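\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{property}{Property}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Short Proof of the Robustness of\\ Principal Component Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Shah, Shen and Song proved that principal component regression (PCR) has small training error when low-rank, or approximately low-rank, covariates are observed with noise and missing entries. Their proof first shows that hard singular value thresholding recovers every column of the covariate matrix.

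We give a short, self-contained proof that does not estimate the covariates at all. PCR depends on the observed covariates only through a subspace, and the distance from the signal to that subspace is controlled by the operator norm of the noise. We bound this norm by an elementary recursion for trace moments, without any concentration inequality. The argument needs no additional hypothesis. It also gives a better dependence on the sampling probability and allows PCR to keep more components than the rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

The covariates of a regression problem are often recorded with error, and some are not recorded at all. Agarwal, Shah, Shen and Song \cite{ASSS} showed that principal component regression (PCR) withstands both defects without knowing the law of the noise. Their analysis goes through an $\ell_{2,\infty}$-error bound for hard singular value thresholding (HSVT), and most of their proof is spent on that bound. The purpose of this paper is to prove their main result without it.

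\subsection{Problem Statement}

\noindent{\bf Error-in-variables.}
Let $A\in\Rb^{N\times p}$ be a fixed, unknown matrix of covariates. With missing entries recorded as zeros, one observes
\[
Z_{ij}=D_{ij}(A_{ij}+\eta_{ij}).
\]
Here $H=[\eta_{ij}]$ is noise, and the observed indicators $D_{ij}$ are independent Bernoulli variables with mean $\rho\in(0,1]$.

\smallskip\noindent{\bf Approximate linear model.}
The responses are
\[
Y=f+\epsilon+\phi\in\Rb^N,\qquad f=A\beta^*,
\]
where $\epsilon$ is noise and $\phi$ is a deterministic mismatch. They are revealed only on a set $\Omega\subset[N]$ of size $n$. The training and test errors of a predictor $\hY$ are
\[
\MSE_\Omega(\hY)=\frac1n\,\Ex\sum_{i\in\Omega}(\hY_i-f_i)^2,
\qquad
\MSE(\hY)=\frac1N\,\Ex\sum_{i=1}^N(\hY_i-f_i)^2 .
\]

\smallskip\noindent{\bf Goal.}
The result that \cite[Section 1.2]{ASSS} singles out as its main contribution is \cite[Corollary 3.1]{ASSS}. Assume Properties \ref{p:bounded}--\ref{p:spectrum} below, $n=\Theta(N)$ and $\rho\ge 64\log(Np)/(Np)$. It states that PCR with $r=\rank(A)$ components satisfies
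\begin{equation}\label{eq:target}
\MSE_\Omega(\hY)\le\frac{4\sigma^2r}{n}
+C(1+\sigma^2)(1+\gamma^2)(1+K_\alpha^4)\,
\frac{\|\beta^*\|_1^2}{\rho^4}\,\frac{r\log^5(np)}{n\wedge p}
+\frac{20\|\phi\|_2^2}{n}.
\end{equation}
We prove \eqref{eq:target}, the generic bound behind it \cite[Theorem 3.1]{ASSS}, and both of its extensions to approximately low-rank covariates \cite[Corollaries 3.2 and 3.3]{ASSS}.

\subsection{Contributions}

\noindent{\bf Only a subspace matters.}
PCR is least squares over the span of the leading left singular vectors of $Z$. Its bias is therefore at most the distance from $f$ to that span. For low-rank $A$, one triangle inequality bounds this distance. The $\ell_{2,\infty}$ analysis, the Davis--Kahan theorem and the estimation of $\rho$ all drop out. This step has close relatives in \cite{BBSW,FWZ}; see Appendix \ref{app:related}.

\smallskip\noindent{\bf An elementary noise bound.}
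What remains is the expected squared norm of a matrix with independent rows. Bounds of this kind are known, and are usually derived from the matrix Bernstein or Khintchine inequalities. We prove the one we need in half a page, from Jensen's inequality and the inequality of arithmetic and geometric means. The proof works with expectations throughout, so there are no exceptional events to treat.

\smallskip\noindent{\bf A stronger conclusion.}
The factor $\rho^{-4}\log^5(np)$ in \eqref{eq:target} becomes $\rho^{-2}\log^3(np)$, and a few more lines give $\rho^{-1}\log^3(np)$. No lower bound on $\rho$ is needed. Any number $k\ge r$ of components is allowed, a case left for future work in \cite{ASSS}.

\smallskip\noindent{\bf Scope.}
The $\ell_{2,\infty}$ lemmas of \cite{ASSS} are bypassed, not reproved, and we do not revisit the applications in that paper. Its test error bound is a separate statement, which we discuss in Section \ref{sec:test}.

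\subsection{Organization of Paper}
Section \ref{sec:pcr} defines PCR and Section \ref{sec:results} states the results. Appendix \ref{app:related} discusses earlier work. The complete proof of \eqref{eq:target} consists of Appendices \ref{app:generic} and \ref{app:noise} and the short argument under Corollary \ref{cor:main}. Appendix \ref{app:gap} handles approximate low rank, and Appendix \ref{app:test} handles the test error.

\section{Principal Component Regression}\label{sec:pcr}

\noindent{\bf Algorithm.}
Fix $1\le k\le N\wedge p$. Put $\hrho=(1\vee\sum_{i,j}D_{ij})/(Np)$ and $\tZ=Z/\hrho$. Let the columns of $V_k$ be the $k$ leading right singular vectors of $\tZ$, with ties broken by any rule that depends only on the observed covariates. PCR returns $\hY=\tZ V_k\widehat w$, where $\widehat w$ is any minimizer of
\[
\sum_{i\in\Omega}\big(Y_i-(\tZ V_kw)_i\big)^2\quad\text{over }w\in\Rb^k .
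\]

\subsection{Connecting PCR to Orthogonal Projection}

For a matrix $B$, write $B^{(k)}$ for the sum of the first $k$ terms of its singular value decomposition. Thus $\tZ^{(k)}=\tZ V_kV_k^T$ is the HSVT estimate of \cite{ASSS}. Define
\[
M=Z/\rho,\qquad W=M-A,\qquad
P=\text{the orthogonal projector onto }\range(\tZ V_k).
\]
By definition, $\hY$ is a vector of $\range(P)$ that fits $Y$ best on $\Omega$. Since $M$ is a positive multiple of $\tZ$, it has the same singular vectors. Hence $P$ is also the projector onto $\range(M^{(k)})$, and $\hrho$ plays no further role. The optimality of the truncated singular value decomposition in operator norm gives
\begin{equation}\label{eq:EY}
\|(I-P)M\|_2=\|M-M^{(k)}\|_2\le\|M-B\|_2
\qquad\text{whenever }\rank(B)\le k .
\end{equation}

\section{Main Results}\label{sec:results}

\noindent{\bf Notations.}
For a matrix, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a column. The triangle inequality gives $\|B\beta\|_2\le\|B\|_{2,\infty}\|\beta\|_1$. The restriction of a vector $x$ to $\Omega$ is $x^\Omega$. The singular values of $A$ are $\tau_1\ge\tau_2\ge\cdots$, and all lists of singular values are padded with zeros. We assume $np\ge2$. As in \eqref{eq:target}, $C$ denotes a constant that depends at most on those implicit in $n=\Theta(N)$ and in Property \ref{p:spectrum}. We put $C'=C(1+\gamma^2+K_\alpha^2)$.

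\subsection{Key Modeling Assumptions}

The assumptions are those of \cite{ASSS}, except that we omit their separate variance bound on the $\eta_{ij}$. Throughout, $\epsilon$, $H$ and $D$ are mutually independent.

\begin{property}\label{p:bounded}
$\|A\|_\infty\le1$. In particular, $\|f\|_2\le\sqrt N\,\|\beta^*\|_1$.
\end{property}

\begin{property}\label{p:response}
The $\epsilon_i$ are independent and centered, with $\Ex\epsilon_i^2\le\sigma^2$.
\end{property}

\begin{property}\label{p:noise}
The rows $\eta_i$ of $H$ are independent and centered. There are $\alpha\ge1$ and $K_\alpha,\gamma>0$ such that, for every $i$ and every unit vector $u$,
\[
\Ex\exp\big(|\langle\eta_i,u\rangle|^\alpha/K_\alpha^\alpha\big)\le2,
\qquad
\Ex\langle\eta_i,u\rangle^2\le\gamma^2 .
\]
\end{property}

\subsection{Training Prediction Error}

\subsubsection{General Results}

The first result is the bias--variance decomposition for least squares (proof in Appendix \ref{app:generic}).

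\begin{theorem}[Generic bound]\label{thm:generic}
Let Property \ref{p:response} hold. For every random vector $g\in\range(P)$,
\[
\MSE_\Omega(\hY)\le\frac{\sigma^2k}{n}+\frac1n\,\Ex\|(f-g)^\Omega\|_2^2+\frac{\|\phi\|_2^2}{n}.
\]
\end{theorem}

\noindent{\em Interpretation.}
The choice $g=\tZ^{(k)}\beta^*$, together with $\|B\beta^*\|_2\le\|B\|_{2,\infty}\|\beta^*\|_1$, yields \cite[Theorem 3.1]{ASSS} with its constants $4$, $3$ and $20$ replaced by $1$. We shall instead take $g=Pf$. Then the only information needed about the covariate noise is the following (proof in Appendix \ref{app:noise}).

\begin{lemma}[Norm of the noise]\label{lem:noise}
Let Properties \ref{p:bounded} and \ref{p:noise} hold. Then
\[
\Ex\|W\|_2^2\le C'\rho^{-2}(N\vee p)\log^3(Np).
\]
\end{lemma}

\subsubsection{Low-Rank Covariates, Well-Balanced Spectra}

\begin{property}\label{p:spectrum}
$A$ has rank $r\ge1$, and $\tau_r^2\ge cNp/r$ for a constant $c>0$.
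\end{property}

\begin{corollary}[Main result]\label{cor:main}
Let Properties \ref{p:bounded}--\ref{p:spectrum} hold, and let $n=\Theta(N)$. For every $k\ge r$, every $\rho\in(0,1]$ and every $\Omega$ of size $n$,
\[
\MSE_\Omega(\hY)\le\frac{\sigma^2k}{n}
+\frac{C'\|\beta^*\|_1^2}{\rho^2}\,\frac{r\log^3(np)}{n\wedge p}
+\frac{\|\phi\|_2^2}{n}.
\]
\end{corollary}

\begin{proof}
Since $\rank(A)\le k$, \eqref{eq:EY} gives
\begin{equation}\label{eq:key}
\|(I-P)A\|_2\le\|(I-P)M\|_2+\|W\|_2\le2\|W\|_2 .
\end{equation}
The minimum-norm solution of $A\beta=f$ has $\|\beta\|_2\le\|f\|_2/\tau_r$. Therefore
\[
\|f-Pf\|_2^2=\|(I-P)A\beta\|_2^2
\le\frac{4\|W\|_2^2\,\|f\|_2^2}{\tau_r^2}
\le\frac{4r\|\beta^*\|_1^2}{cp}\,\|W\|_2^2 .
\]
Apply Theorem \ref{thm:generic} with $g=Pf$, then Lemma \ref{lem:noise}, and use $(N\vee p)/(np)\le C/(n\wedge p)$.
\end{proof}

\noindent{\em Interpretation.}
The case $k=r$ implies \eqref{eq:target}, because $\rho\le1$ and $1+\gamma^2+K_\alpha^2\le2(1+\gamma^2)(1+K_\alpha^4)$. Each superfluous component adds only $\sigma^2/n$ to the bound. Remark \ref{rem:rho} improves $\rho^{-2}$ to $\rho^{-1}$.

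\subsubsection{Beyond Low-Rank Covariates}

When $A$ is only close to a low-rank matrix, the following deterministic lemma replaces \eqref{eq:key} (proof in Appendix \ref{app:gap}).

\begin{lemma}\label{lem:gap}
Let $B\in\Rb^{N\times p}$ have singular values $t_1\ge t_2\ge\cdots$, and let $1\le r\le k$ satisfy $t_r>t_{k+1}$. Then
\[
\|f-Pf\|_2\le\frac{2\|M-B\|_2}{t_r-t_{k+1}}\,\|f\|_2+\|(A-B^{(r)})\beta^*\|_2 .
\]
\end{lemma}

\begin{corollary}\label{cor:approx}
Let Properties \ref{p:bounded}--\ref{p:noise} hold, and let $n=\Theta(N)$. For any fixed $B$ and $r$ as in Lemma \ref{lem:gap},
\begin{align*}
\MSE_\Omega(\hY)\le\frac{\sigma^2k}{n}
&+\frac{C'\|\beta^*\|_1^2}{(t_r-t_{k+1})^2}
\left(\frac{(n\vee p)\log^3(np)}{\rho^2}+\|A-B\|_2^2\right)\\
&+\frac{2\|\beta^*\|_1^2}{n}\,\|A-B^{(r)}\|_{2,\infty}^2+\frac{\|\phi\|_2^2}{n}.
\end{align*}
\end{corollary}

\begin{proof}
Square the bound of Lemma \ref{lem:gap}, using $(x+y)^2\le2x^2+2y^2$, $\|f\|_2^2\le N\|\beta^*\|_1^2$ and $\|M-B\|_2\le\|W\|_2+\|A-B\|_2$. Then apply Theorem \ref{thm:generic} with $g=Pf$, and Lemma \ref{lem:noise}.
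\end{proof}

\noindent{\em Interpretation.}
With $B=A$ and $r=k$, the gap is $\tau_k-\tau_{k+1}$, and we obtain \cite[Corollary 3.2]{ASSS}. With $B$ an arbitrary approximation to $A$ of rank $r=k$, we have $B^{(r)}=B$ and $t_{k+1}=0$, and we obtain \cite[Corollary 3.3]{ASSS}.\footnote{The constant printed in that corollary has an extra factor $K_\alpha^2$, which is absent from the lemma it is deduced from. We read this as a misprint, since the error caused by missing entries does not vanish as $K_\alpha\to0$.} The rates in \cite{ASSS} for geometrically decaying spectra and for generalized factor models are derived by substitution into these two corollaries.

\subsection{Test Prediction Error}\label{sec:test}

Nothing above depends on this subsection. For uniformly random $\Omega$, \cite[Theorem 3.2]{ASSS} bounds the excess of the test error over the training error by a data-dependent multiple of $k^{5/2}\|\beta^*\|_1/\sqrt n$. That statement needs a correction, because the excess can be positive when $\beta^*=0$.

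To see this, take $p=k=1$, $\rho=1$, $H=0$, $\phi=0$, $\beta^*=0$, $n<N$ and $\Ex\epsilon_i^2=\sigma^2>0$. Let $A$ be a column $a$ whose entries lie in $(0,1]$ and are not all equal. The training error is $\sigma^2/n$, and the test error is $\sigma^2\|a\|_2^2/(N\|a^\Omega\|_2^2)$. By Jensen's inequality, the mean of the latter over $\Omega$ is strictly larger than $\sigma^2/n$.

The following bound of the same kind does hold (proof in Appendix \ref{app:test}).

\begin{proposition}\label{prop:test}
Let $\Omega$ be uniform among the sets of size $n$, independent of $(\epsilon,H,D)$. Put $L=\|\hY-f\|_\infty$. Then
\[
\Ex_\Omega\MSE(\hY)\le\Ex_\Omega\MSE_\Omega(\hY)+\frac{(k+1)^2}{\sqrt n}\,(\Ex L^4)^{1/2}.
\]
\end{proposition}

\noindent{\em Interpretation.}
Write $\hY=\tZ^{(k)}\widehat\beta$. Under Property \ref{p:bounded}, $L\le\|\tZ^{(k)}\|_\infty\|\widehat\beta\|_1+\|\beta^*\|_1$. The constant thus involves the same quantities as the one in \cite{ASSS}, though through a higher moment.

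\subsection{Discussion}

\noindent{\bf Why column-wise recovery is not needed.}
The proof in \cite{ASSS} compares the fit with $\tZ^{(k)}\beta^*$. Since $\tZ^{(k)}=P\tZ$, the error of this vector splits as
\[
\tZ^{(k)}\beta^*-f=P(\tZ\beta^*-f)-(I-P)f .
\]
The first term is the troublesome one. It contains $\hrho$, and it applies to the noise a projector that depends on the same noise. It accounts for three of the four high-probability events in \cite{ASSS}. But this term lies in $\range(P)$, so least squares removes it at no cost. Only the second term has to be bounded.

\section{Conclusion}

The training error bounds of \cite{ASSS} follow from Pythagoras' theorem, the optimality of the truncated singular value decomposition, and one moment estimate. That estimate uses only the independence of the rows, their covariances, and one moment of logarithmic order for each entry.

\appendix

\section{Related Works}\label{app:related}

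\noindent{\bf Error-in-variables regression.}
The original proof \cite[Appendices F--J]{ASSS} bounds $\psi_\alpha$-norms of the masked rows and columns, truncates the rows, and invokes \cite[Theorem 5.44]{Ver}, which rests on the matrix Bernstein inequality. It then combines the Davis--Kahan theorem with a Chernoff bound for $\hrho$ and two column-wise tail bounds. A separate computation covers the event that one of these bounds fails.

Later work treats parameter estimation and out-of-sample prediction \cite{ASS}, again through $\ell_{2,\infty}$ recovery. Adaptively collected data are treated in \cite{AHWW}, through projector perturbation and martingale concentration. Both papers assume sub-Gaussian noise and exact low rank. Sharper $\ell_{2,\infty}$ bounds for the truncated singular value decomposition are proved in \cite{MTVZ} by contour expansions.

\medskip\noindent{\bf Principal component regression.}
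The closest precedent for our deterministic step is due to Bing, Bunea, Strimas-Mackey and Wegkamp \cite{BBSW}. For any $k$, they control the bias of PCR by the operator norms of the noise and of the discarded part of the data. Their setting is a fully observed sub-Gaussian factor model with random design. Feng, Wang and Zhou \cite{FWZ}, building on work of Song and Zou, analyze penalized regression on the empirical left singular vectors through a residual of the form $(I-P)f$. They assume sub-Gaussian noise and an eigengap. Neither result covers \eqref{eq:target}.

Inequality \eqref{eq:key} is a standard device in low-rank approximation; see for instance \cite{AM}. The proof of Lemma \ref{lem:gap} is Wedin's argument \cite{Wed}, written out in full. Overestimating the number of factors is known to be harmless in several asymptotic factor models \cite{MW,LTWX}.

\medskip\noindent{\bf Random matrices.}
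Estimates like Lemma \ref{lem:moment} below go back to Rudelson \cite{Rud}, and more general matrix Rosenthal inequalities appear in \cite{CGT,MJCFT}. Tropp \cite{Tro} gives an elementary treatment through symmetrization and a matrix Khintchine inequality. We claim no novelty for the estimate itself. Our proof follows the classical leave-one-out proof of Rosenthal's inequality for nonnegative scalars \cite{Ros}. Inequality \eqref{eq:rankone} carries that proof over to rank-one matrices, and we do not know of an earlier use of it for this purpose.

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Let $\Pi$ be the orthogonal projector of $\Rb^\Omega$ onto $\{x^\Omega:x\in\range(P)\}$. It has rank at most $k$ and is independent of $\epsilon$. Since $\hY^\Omega=\Pi Y^\Omega$,
\[
(\hY-f)^\Omega=\Pi(\epsilon+\phi)^\Omega-(I-\Pi)f^\Omega .
\]
The two terms are orthogonal. The second has norm at most $\|(f-g)^\Omega\|_2$, because $g^\Omega\in\range(\Pi)$. For the first, Property \ref{p:response} gives
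\[
\Ex\|\Pi(\epsilon+\phi)^\Omega\|_2^2
=\sum_{i\in\Omega}\Ex[\Pi_{ii}]\,\Ex[\epsilon_i^2]+\Ex\|\Pi\phi^\Omega\|_2^2
\le\sigma^2k+\|\phi\|_2^2 .
\]
Add the two contributions and divide by $n$. \qed

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

\subsection{A Helper Lemma}

\begin{lemma}\label{lem:moment}
Let $w_1,\dots,w_N$ be independent random vectors in $\Rb^p$ with $\Ex w_iw_i^T\preceq vI$, and let $S=\sum_iw_iw_i^T$. For every integer $q\ge2$,
\[
\Ex\tr S^q\le p\,(eNv)^q+q^q\sum_{i=1}^N\Ex\|w_i\|_2^{2q}.
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Then so are all the expectations below. Put $m=q-1$. We first show that, for every matrix $G\succeq0$ and every vector $w$,
\begin{equation}\label{eq:rankone}
w^T(G+ww^T)^mw\le e\,w^TG^mw+q^m\|w\|_2^{2q}.
\end{equation}
Write $w=\sqrt t\,u$ with $\|u\|_2=1$, and let $b=(u^TG^mu)^{1/m}$. Jensen's inequality in an eigenbasis of $G$ gives $0\le u^TG^\ell u\le b^\ell$ for $0\le\ell\le m$. Expand $u^T(G+tuu^T)^mu$ into $2^m$ terms. A term with $j$ factors $G$ equals $t^{m-j}$ times a product of numbers $u^TG^\ell u$ whose exponents sum to $j$. It is therefore at most $t^{m-j}b^j$, and
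\[
u^T(G+tuu^T)^mu\le(b+t)^m\le e\,b^m+(qt)^m .
\]
The last step holds because $b+t\le(1+1/m)b$ if $t\le b/m$, and $b+t\le qt$ otherwise. Multiplying by $t$ proves \eqref{eq:rankone}.

Now let $S_i=S-w_iw_i^T$, which is independent of $w_i$. Since $0\preceq S_i\preceq S$, the ordered eigenvalues of $S_i$ are at most those of $S$. Hence
\[
\Ex\,w_i^TS_i^mw_i\le v\,\Ex\tr S_i^m\le v\,\Ex\tr S^m .
\]
Apply \eqref{eq:rankone} with $G=S_i$ and $w=w_i$, and sum over $i$:
\[
\Ex\tr S^q=\sum_i\Ex\,w_i^TS^mw_i
\le eNv\,\Ex\tr S^{q-1}+q^{q-1}\sum_i\Ex\|w_i\|_2^{2q}.
\]
By the inequality of arithmetic and geometric means, each of the $p$ eigenvalues $\lambda$ of $S$ satisfies $eNv\,\lambda^{q-1}\le\frac1q(eNv)^q+(1-\frac1q)\lambda^q$. Substitute this, subtract $(1-\frac1q)\Ex\tr S^q$ from both sides, and multiply by $q$.
\end{proof}

\subsection{Completing the Proof of Lemma \ref{lem:noise}}

Let $w_i$ be the $i$-th row of $W$, and regard $w_i$ and $\eta_i$ as column vectors. The $w_i$ are independent, and $S=W^TW$. Take $q=\lceil\log(2Np)\rceil\ge2$, so that $N^{1/q}\le e$ and $p^{1/q}\le e$.

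\smallskip\noindent{\bf Covariance.}
With $X=A+H$, we have $W_{ij}=\eta_{ij}+(D_{ij}/\rho-1)X_{ij}$. The factors $D_{ij}/\rho-1$ are independent of each other and of $H$, with mean $0$ and variance $1/\rho-1$. Also $\Ex X_{ij}^2\le1+\gamma^2$. Thus
\[
\Ex w_iw_i^T=\Ex\eta_i\eta_i^T+(1/\rho-1)\diag(\Ex X_{i1}^2,\dots,\Ex X_{ip}^2)
\preceq\frac{1+\gamma^2}{\rho}\,I .
\]

\noindent{\bf Row norms.}
Put $x=|\eta_{ij}|/K_\alpha$. Since $x\le1+x^\alpha$, Property \ref{p:noise} gives $\Ex e^x\le2e$. Since $x^{2q}\le(2q/e)^{2q}e^x$, it follows that $\Ex x^{2q}\le(2q)^{2q}$. Moreover,
\[
|W_{ij}|=|D_{ij}\eta_{ij}/\rho+(D_{ij}/\rho-1)A_{ij}|\le(1+|\eta_{ij}|)/\rho .
\]
By Minkowski's inequality,
\[
\big(\Ex\|w_i\|_2^{2q}\big)^{1/q}\le\sum_{j=1}^p\big(\Ex W_{ij}^{2q}\big)^{1/q}
\le\frac{p\,(1+2qK_\alpha)^2}{\rho^2}.
\]

\noindent{\bf Conclusion.}
Jensen's inequality and Lemma \ref{lem:moment} now give
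\[
\Ex\|W\|_2^2\le(\Ex\tr S^q)^{1/q}
\le\frac{e^2(1+\gamma^2)N}{\rho}+\frac{e\,q\,(1+2qK_\alpha)^2\,p}{\rho^2},
\]
which is at most $C'\rho^{-2}(N\vee p)\log^3(Np)$. \qed

\begin{remark}\label{rem:rho}
Corollary \ref{cor:main} also holds with $\rho^{-1}$ in place of $\rho^{-2}$. If $\rho p<q$, this follows from Theorem \ref{thm:generic} and the trivial bound $\|f-Pf\|_2^2\le N\|\beta^*\|_1^2\le N\|\beta^*\|_1^2\,q/(\rho p)$.

Suppose instead that $\rho p\ge q$, and let $d_i=\sum_jD_{ij}$. Lemma \ref{lem:moment} in dimension one gives $(\Ex d_i^q)^{1/q}\le e\rho p+eq\le2e\rho p$. We have $\|w_i\|_2^2\le2p+2\rho^{-2}\sum_jD_{ij}X_{ij}^2$. Minkowski's inequality, applied to the sum conditionally on $D$, yields
\[
\big(\Ex\|w_i\|_2^{2q}\big)^{1/q}\le2p+4e\,p\,(1+2qK_\alpha)^2/\rho .
\]
With this bound on the row norms, Lemma \ref{lem:noise} holds with $\rho^{-1}$, and so does the corollary.
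\end{remark}

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Write $B^{(r)}=UTV^T$ with $T=\diag(t_1,\dots,t_r)$, so that $BV=UT$ and $B^TU=VT$. Let $P'$ be the projector onto the row space of $M^{(k)}$. Put
\[
R=M-M^{(k)},\qquad\Delta=\|M-B\|_2,\qquad
a=\|(I-P)U\|_2\vee\|(I-P')V\|_2\le1 .
\]
Since $R=(I-P)M=M(I-P')$, we have
\[
(I-P)UT=R\,(I-P')V-(I-P)(M-B)V .
\]
Hence $t_r\|(I-P)U\|_2\le\|R\|_2\,a+\Delta$. Transposing $M$ and $B$ gives the same bound for $t_r\|(I-P')V\|_2$. By \eqref{eq:EY}, $\|R\|_2\le\|M-B^{(k)}\|_2\le t_{k+1}+\Delta$. Therefore $t_ra\le t_{k+1}a+2\Delta$, that is, $a\le2\Delta/(t_r-t_{k+1})$. To finish, apply $I-P$ to the identity
\[
f=UU^Tf+(I-UU^T)(A-B^{(r)})\beta^*
\]
and take norms. \qed

\section{Proof of Proposition \ref{prop:test}}\label{app:test}

The residual $x=\hY-f$ lies in $\range(P)+\Rb f$. This space has dimension $d\le k+1$ and is determined by $(H,D)$. If $d=0$, then $x=0$. Otherwise we use Auerbach's choice of basis. Take any $N\times d$ basis matrix, select $d$ rows whose determinant is largest in absolute value, and change basis so that these rows form the identity. By Cramer's rule, the new basis vectors $g_1,\dots,g_d$ have entries in $[-1,1]$. The coefficients of $x$ in this basis are entries of $x$, so they are at most $L$ in absolute value.

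With $\xi_i=1/N-\mathbf 1\{i\in\Omega\}/n$, it follows that
\[
\frac1N\|x\|_2^2-\frac1n\|x^\Omega\|_2^2=\sum_i\xi_ix_i^2
\le L^2\sum_{\ell,\ell'\le d}\Big|\sum_i\xi_i\,g_\ell(i)\,g_{\ell'}(i)\Big| .
\]
Given $(H,D)$, each inner sum is the error of the mean of $n$ draws without replacement from a fixed list of numbers in $[-1,1]$. Its second moment is therefore at most $1/n$. Take expectations and apply the Cauchy--Schwarz inequality to each of the at most $(k+1)^2$ terms. \qed

\end{document}
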